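\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dfail}{\delta_{\mathrm{fail}}}

\title{A Short Proof of the Excess Risk Bounds\\ for Exploratory Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In exploratory machine learning, a learner spends a query budget to choose one of $K$ candidate features and trains a rejection model with it. Zhao, Shan, Zhang and Zhou bounded the price of not knowing the best feature by a factor $\sqrt K$ in the excess risk under uniform allocation, and by $\sqrt{\log K}$ under median elimination. This paper gives a shorter proof of both bounds that quotes only Hoeffding's lemma. Its ingredients are an exchange inequality, a supermartingale and a count. We also restore a dependence on the range of the loss that the original statements omit, and show that it cannot be dropped.
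\end{abstract}

\section{Introduction}

This paper revisits the guarantee for learning when a useful feature must first be found and paid for. Think of a factory that can run any of $K$ laboratory tests on its stored parts, but can afford only $B$ measurements. It wants to find the test that best reveals defects and to train a classifier on the same measurements. Zhao, Shan, Zhang and Zhou~\cite{ZSZZ} call this \emph{exploratory machine learning} (ExML). Their main result bounds the excess risk, beyond the approximation error, by order $\sqrt{K/B}$ for uniform allocation and $\sqrt{(\log K)/B}$ for median elimination~\cite[Theorems~1 and~2]{ZSZZ}.

The \emph{original proof} splits the excess risk into five terms and splits one of them, the exploratory regret, into three more. It uses four lemmas and treats the two strategies separately. For the statistical work it quotes the Rademacher generalization theorem and a complexity bound for rejection models~\cite{CDM}, which rest on McDiarmid's inequality, symmetrization and contraction.

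The \emph{present proof} starts from the observation that choosing the feature and training the model need the same fact: a model that beats a fixed comparator on a sample is unlikely to be much worse in expectation. We prove this with one supermartingale, which starts at the supremum of a random linear function and ends at the deviation of interest. A count and a two-term inequality then handle every elimination schedule at once. Appendix~A contains the whole argument, including the statistical work.

\section{ExML: The Learning Framework}

We recall the setting analyzed in~\cite[Section~4]{ZSZZ}. We write $Q\varphi$ for the mean of a function $\varphi$ under a distribution $Q$.

\subsection{Problem Formulation}

\paragraph{Training Dataset}
An example $z$ consists of the observed features, a label $y\in\{\pm1\}$, and the values of $K\ge2$ candidate features $a_1,\dots,a_K$. The training set $D$ has $m$ independent examples with distribution $P$. Its empirical distribution is $\Ph$.

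\paragraph{Candidate Features and Cost Budget}
Candidate values are hidden. Reading one costs one unit, and the budget is $B$. The observed features together with $a_i$ are mapped to a vector $\Phi_i(z)$ in a separable Hilbert space $\HH_i$, with $\|\Phi_i(z)\|\le\kappa$.

\subsection{Rejection Model}

The models for $a_i$ form the set $\F_i$ of pairs $f=(w,w')\in\HH_i\times\HH_i$ with $\|w\|,\|w'\|\le\Lambda_i$, where $\Lambda_i\le\Lambda$. Such a model has predictor $h=\ip{w}{\Phi_i(z)}$ and gate $g=\ip{w'}{\Phi_i(z)}$. Fix a rejection cost $\theta\in(0,1/2)$, the range in which the constants of~\cite{ZSZZ} are positive, and put $\beta=\theta/(1-2\theta)$. The risk and the surrogate loss are
\[
R_i(f)=P\big(\ind_{yh<0}\ind_{g>0}+\theta\ind_{g\le0}\big),
\qquad
\ell_f(z)=\max\Big\{1+\frac{g-yh}{2},\ \theta-\beta g,\ 0\Big\}.
\]
Considering $g>0$ and $g\le0$ separately gives $R_i(f)\le P\ell_f$. The best feature is $a_1$, with Bayes risk $R_1^*$. Let $f^*$ minimize $P\ell_f$ over $\F_1$. The approximation error is $R_{ap}=P\ell_{f^*}-R_1^*$.

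\subsection{Feature Exploration}

Given $D$, examples are drawn independently from $\Ph$, and $\Ph_n$ denotes the empirical distribution of the first $n$ draws. A \emph{schedule} consists of integers $K=k_0>k_1>\dots>k_T=1$ and $1\le N_1\le\dots\le N_T$. In episode $t$, the \emph{score} of $a_i$ is
\[
V_{t,i}=\min_{f\in\F_i}\Ph_{N_t}\ell_f .
\]
Of the $k_{t-1}$ active features, the $k_t$ with the lowest scores survive. Equal scores are ordered by any rule that uses only queried data. The output is the last survivor $a_{i_s}$, with any model $\fh$ attaining its final score. Independent draws and exact minimization over $\F_i$ are the conventions of the original analysis~\cite[Lemma~4 and Appendix~A.4]{ZSZZ}.

\paragraph{Uniform Allocation}
Here $T=1$ and $N_1=\lfloor B/K\rfloor$.\footnote{If each feature gets its own sample, regard one draw as a $K$-tuple of examples whose $i$th entry is read by the models in $\F_i$. The proofs are unchanged.}

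\paragraph{Median Elimination}
Here $T=\lceil\log_2K\rceil$, $k_t=\lceil K/2^t\rceil$ and $N_t=\sum_{j\le t}\lfloor B/(Tk_{j-1})\rfloor$.

\section{Theoretical Analysis}

We first state a comparison lemma and its consequence for an arbitrary schedule (Section~\ref{sec:key}). We then specialize to the two strategies (Section~\ref{sec:thms}). Appendix~A gives the proofs.

\subsection{Key Comparison Lemma}\label{sec:key}

\paragraph{Notations and assumption}
Let $v_i=\min_{f\in\F_i}\Ph\ell_f$, attained at $f_i^\circ$. As in~\cite{ZSZZ}, we assume that the best feature also fits the full training set best:
\begin{equation}\label{eq:gap}
\Delta=\min_{i\ne1}\,(v_i-v_1)>0 .
\end{equation}
Remark~\ref{rem:ties} deals with exact ties. Let $M>0$ bound $|\ell_f(z)-\ell_f(z')|$ over all models and examples. Since $|\ell_f-1|\le\max\{1,\beta\}\kappa\Lambda$, one can always take $M=2\max\{1,\beta\}\kappa\Lambda$. Fix $\delta\in(0,1)$, put $c=2\kappa\Lambda\sqrt{1+2\beta^2}$, and define
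\[
q(n)=\exp\Big(-\frac{(\Delta\sqrt n-c)^2}{2M^2}\Big),
\qquad
\varepsilon(n)=\Big(c+M\sqrt{2\log(2/\delta)}\Big)\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big).
\]

\begin{lemma}[Comparison with a fixed model]\label{lem:key}
Let $Q_n$ be the empirical distribution of $n$ independent examples from any distribution $Q$. Fix an index $i$ and a model $f^\circ\in\F_1\cup\dots\cup\F_K$. For all $s\ge0$,
\[
\Pr\Big[\sup_{f\in\F_i}(Q-Q_n)(\ell_f-\ell_{f^\circ})\ge\frac{c+s}{\sqrt n}\Big]\le e^{-s^2/(2M^2)} .
\]
\end{lemma}

\begin{lemma}[Exploration with any schedule]\label{lem:sched}
Every schedule satisfies the following.
\begin{enumerate}
\item[(i)] If $D$ satisfies~\eqref{eq:gap} and $\Delta\sqrt{N_1}>c$, then $\Pr[i_s\ne1\mid D]\le\sum_{t=1}^T\frac{K-1}{k_t}\,q(N_t)$.
\item[(ii)] $\Pr\big[i_s=1\text{ and }R_{i_s}(\fh)-R_1^*>\varepsilon(N_T)+R_{ap}\big]\le\delta$.
\end{enumerate}
\end{lemma}

\subsection{Exploratory Learning with the Two Strategies}\label{sec:thms}

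The gap $\Delta$ depends on $D$. As in the original proof, ``with probability at least $1-\delta-\dfail$'' therefore accounts for two events. A wrong feature is selected with probability at most $\dfail$ given $D$. The right feature is selected and the bound fails with probability at most $\delta$.

\begin{theorem}[Uniform allocation]\label{thm:ua}
Suppose that $N_1=\lfloor B/K\rfloor$ satisfies $\Delta\sqrt{N_1}>c$, and let $\dfail=(K-1)\,q(N_1)$. With probability at least $1-\delta-\dfail$, uniform allocation achieves
\[
R_{i_s}(\fh)-R_1^*\le\varepsilon\big(\lfloor B/K\rfloor\big)+R_{ap}.
\]
\end{theorem}

\begin{theorem}[Median elimination]\label{thm:me}
Let $T=\lceil\log_2K\rceil$. Suppose that $N_1=\lfloor B/(KT)\rfloor$ satisfies $\Delta\sqrt{N_1}>c$, and let $\dfail=4\,q(N_1)$. With probability at least $1-\delta-\dfail$, median elimination achieves
\[
R_{i_s}(\fh)-R_1^*\le\varepsilon\big(\lfloor B/(2T)\rfloor\big)+R_{ap}.
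\]
\end{theorem}

\begin{remark}[Comparison with the original statements]\label{rem:compare}
Let $n=\bar n=\lfloor B/K\rfloor$ for uniform allocation. For median elimination let $n=\lfloor B/(K\log_2K)\rfloor$ and $\bar n=\lfloor B/\log_2K\rfloor$. Put $L=(1-\theta)/(1-2\theta)=1+\beta$. The theorems of~\cite{ZSZZ} assume $\Delta\sqrt n>8L\kappa\Lambda$ and assert
\begin{equation}\label{eq:orig}
R_{i_s}(\fh)-R_1^*\le\mathcal O\bigg(\frac{\kappa\Lambda}{\sqrt{\bar n}}+\sqrt{\frac{\log(6/\delta)}{2\bar n}}\bigg)+R_{ap}.
\end{equation}
Their values of $\dfail$ are $4(K-1)q_0$ and $8q_0/(1-q_0)$ respectively, where
\[
q_0=\exp\big(-(\Delta\sqrt n-4L\kappa\Lambda)^2/18\big)\le e^{-n\Delta^2/72}.
\]
The original proof absorbs its $1/\sqrt m$ terms into~\eqref{eq:orig}, which presupposes $m=\Omega(\bar n)$.

Since $T\le\frac43\log_2K$, we have $n<\frac43(N_1+1)$, so $N_1\ge n/2$ for both strategies. Also $c\le2\sqrt2L\kappa\Lambda$. The original hypothesis therefore gives
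\[
\Delta\sqrt{N_1}-c\ge\frac{\Delta\sqrt n-4L\kappa\Lambda}{\sqrt2}>0,
\qquad
q(N_1)\le q_0^{\,9/(2M^2)} .
\]
For median elimination, moreover, $\lfloor B/(2T)\rfloor\ge B/(4T)\ge3\bar n/16$. Hence for $M\le2$, Theorems~\ref{thm:ua} and~\ref{thm:me} imply the original statements as printed, with smaller $\dfail$. This includes losses of unit range, which is the case covered by the concentration bounds quoted in~\cite{ZSZZ}.

For larger $M$ we obtain the same rates in $B$, $K$ and $\delta$. The confidence term gains a factor $M$, and the exponent of $\dfail$ a factor $9/(2M^2)$. Some such correction is necessary: Example~\ref{ex:range} shows that the printed statements are false for large $\kappa\Lambda$.
\end{remark}

\begin{remark}[Tied features]\label{rem:ties}
In~\cite{ZSZZ}, $\Delta$ is the smallest \emph{positive} gap, which formally allows $v_i=v_1$ for some $i\ne1$. The proofs there conclude that $i_s=1$, and so they need~\eqref{eq:gap}. Appendix~B treats the remaining case. The original guarantee for median elimination survives ties, with the same correction for $M$ (Proposition~\ref{prop:ties}). The one for uniform allocation does not (Example~\ref{ex:ties}).
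\end{remark}

\section{Related Work}

This section records where the ideas in the proof come from.

\paragraph{Exploratory Machine Learning}
The framework, the algorithms and the rates are due to Zhao et al.~\cite{ZSZZ}, with a conference version in~\cite{ZZZ}. We know of no proof other than theirs. The surrogate loss is that of Cortes, DeSalvo and Mohri~\cite{CDM}.

\paragraph{Uniform Deviation Bounds}
Statements like Lemma~\ref{lem:key} are standard~\cite{BM}. They are usually derived by applying bounded differences~\cite{McD}, symmetrization and contraction~\cite{LT} in turn. Our exchange inequality~\eqref{eq:exchange} merges one step of symmetrization with one step of the contraction proof of Meir and Zhang~\cite{MZ}, in the vector form due to Maurer~\cite{Mau}. Potentials that replace future data by random signs are the ``random playouts'' of online learning; see Rakhlin, Shamir and Sridharan~\cite{RSS}. Combining these ideas lets one pass over the sample do the work of the three theorems.

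\paragraph{Best Arm Identification}
Counting the rivals that overtake the best arm goes back to median elimination~\cite{EMM} and sequential halving~\cite{KKS}, and is also used in~\cite{ZSZZ}. Those proofs count among the survivors and score each episode on fresh samples. We fix the scores of all arms in advance, as Jamieson and Talwalkar~\cite{JT} do in a non-stochastic setting, and count among all $K$ of them. This needs no conditioning on earlier episodes. It thus applies to the accumulated samples that Algorithm~1 of~\cite{ZSZZ} uses, and $K$ need not be a power of two.

\section{Conclusion}

Both excess risk bounds of ExML follow from one comparison lemma, used once to select the feature and twice to bound the risk. The lemma needs only that the loss is a maximum of affine functions on a bounded subset of a Hilbert space. We have shown that the bounds must depend on the range of the loss, but have not determined the best such dependence.

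\section*{Appendix A. Omitted Proofs}

We derive the theorems from Lemma~\ref{lem:sched} in A.1, and Lemma~\ref{lem:sched} from Lemma~\ref{lem:key} in A.2. We prove Lemma~\ref{lem:key} in A.3. The one result we quote is Hoeffding's lemma~\cite{Hoe}: if $Y$ takes values in an interval of length $b$, then $\E e^{\lambda Y}\le\exp(\lambda\E Y+\lambda^2b^2/8)$ for all real $\lambda$.

\subsection*{A.1. Proof of Theorems~\ref{thm:ua} and~\ref{thm:me}}

\begin{proof}
Theorem~\ref{thm:ua} is Lemma~\ref{lem:sched} with $T=1$. For Theorem~\ref{thm:me}, put $q=q(N_1)$. Since $N_t\ge tN_1$, we have $\Delta\sqrt{N_t}-c\ge\sqrt t\,(\Delta\sqrt{N_1}-c)$, so $q(N_t)\le q^t$. As $K/k_t\le2^t$, part~(i) bounds the failure probability by $\sum_{t\ge1}(2q)^t$. This is at most $4q$ if $q\le1/4$, and otherwise the bound $4q$ is trivial. Part~(ii) and $N_T\ge\lfloor B/(2T)\rfloor$ give the risk bound.
\end{proof}

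\subsection*{A.2. Proof of Lemma~\ref{lem:sched}}

\begin{proof}
(i) Condition on $D$. The draws determine $V_{t,i}$ for every feature, active or not. If $a_1$ is dropped in episode $t$, then $k_t$ other features score no higher than it does. Hence
\begin{equation}\label{eq:count}
\ind_{i_s\ne1}\le\sum_{t=1}^T\frac1{k_t}\sum_{i\ne1}\ind_{V_{t,i}\le V_{t,1}} .
\end{equation}
If $V_{t,i}\le V_{t,1}$, a model $f\in\F_i$ attaining $V_{t,i}$ has $\Ph_{N_t}(\ell_f-\ell_{f_1^\circ})\le0$, whereas $\Ph(\ell_f-\ell_{f_1^\circ})\ge v_i-v_1\ge\Delta$. By Lemma~\ref{lem:key} with $Q=\Ph$, this has probability at most $q(N_t)$. Now take expectations in~\eqref{eq:count}.

(ii) If $i_s=1$, then $\Ph_{N_T}(\ell_{\fh}-\ell_{f^*})\le0$. Therefore
\begin{align*}
R_1(\fh)-R_1^*-R_{ap}&\le P(\ell_{\fh}-\ell_{f^*})\\
&\le\sup_{f\in\F_1}(P-\Ph)(\ell_f-\ell_{f^*})+\sup_{f\in\F_1}(\Ph-\Ph_{N_T})(\ell_f-\ell_{f^*}).
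\end{align*}
The last line does not involve $i_s$. Apply Lemma~\ref{lem:key} with $s=M\sqrt{2\log(2/\delta)}$ to each supremum, conditionally on $D$ for the second. Their sum exceeds $\varepsilon(N_T)$ with probability at most $\delta$.
\end{proof}

\subsection*{A.3. Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $z\sim Q$, and put $u_1=\frac12(-y\Phi_i(z),\Phi_i(z))$ and $u_2=(0,-\beta\Phi_i(z))$. For $f\in\F_i$ we have $\ell_f(z)=\max\{1+\ip f{u_1},\,\theta+\ip f{u_2},\,0\}$. Let $\xi=\sigma_1u_1+\sigma_2u_2$, with independent uniform signs $\sigma_1,\sigma_2$. The vector $\xi$ is symmetric, and $\E\|\xi\|^2\le\kappa^2(\frac12+\beta^2)$. Since $\E|\sigma_1a+\sigma_2b|=\max\{|a|,|b|\}$ for real $a,b$,
\begin{equation}\label{eq:lip}
\ell_{f'}(z)-\ell_f(z)\le\E_\sigma|\ip{f'-f}{\xi}|\qquad(f,f'\in\F_i).
\end{equation}

\emph{Exchanging one example for $\xi$.}
Put $X_f(z)=Q(\ell_f-\ell_{f^\circ})-(\ell_f-\ell_{f^\circ})(z)$. We claim that, for every bounded continuous $A:\F_i\to\mathbb R$,
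\begin{equation}\label{eq:exchange}
\E\sup_f\{A(f)+X_f(z)\}\le\E S(\xi),
\qquad\text{where } S(\xi)=\sup_f\{A(f)+2\ip f\xi\}.
\end{equation}
The terms with $f^\circ$ do not depend on $f$ and have mean zero, so they drop out. By monotone convergence along a countable dense set, we may take the left supremum over a finite set. Let $f_z$ attain it, and let $z'$ be an independent copy of $z$. The left side equals
\begin{align*}
\E\big[A(f_z)+\ell_{f_z}(z')-\ell_{f_z}(z)\big]
&=\E\big[\tfrac12A(f_z)+\tfrac12A(f_{z'})+\ell_{f_{z'}}(z)-\ell_{f_z}(z)\big]\\
&\le\E\big[\tfrac12A(f_z)+\tfrac12A(f_{z'})+|\ip{f_{z'}-f_z}{\xi}|\big]\\
&\le\E\big[\tfrac12S(\xi)+\tfrac12S(-\xi)\big]=\E S(\xi).
\end{align*}
The first step uses the exchangeability of $z$ and $z'$, and the second is~\eqref{eq:lip}. For the third, insert into $S(\xi)$ whichever of $f_z,f_{z'}$ has the larger inner product with $\xi$, and insert the other into $S(-\xi)$.

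\emph{The supermartingale.}
Let $z_1,\dots,z_n$ be the sample. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of the sample, and define
\[
U_k=\E_{\xi_1,\dots,\xi_n}\sup_{f\in\F_i}\Big\{\sum_{j\le k}X_f(z_j)+2\sum_{j>k}\ip f{\xi_j}\Big\},\qquad 0\le k\le n.
\]
Then $U_n/n$ is the supremum in the lemma. Since $\|f\|\le\sqrt2\Lambda$, the Cauchy--Schwarz inequality gives
\[
U_0\le2\sqrt2\Lambda\Big(\E\Big\|\sum_j\xi_j\Big\|^2\Big)^{1/2}
=2\sqrt2\Lambda\big(n\,\E\|\xi\|^2\big)^{1/2}\le c\sqrt n .
\]
Fix $z_1,\dots,z_{k-1}$. By~\eqref{eq:exchange}, with $A$ the sum of the terms $j\ne k$, the mean of $U_k$ over $z_k$ is at most $U_{k-1}$. Changing $z_k$ moves every $X_f(z_k)$, and hence $U_k$, by at most $2M$. Applying Hoeffding's lemma $n$ times gives $\E e^{\lambda(U_n-U_0)}\le e^{n\lambda^2M^2/2}$ for $\lambda\ge0$. Markov's inequality with $\lambda=s/(M^2\sqrt n)$ yields $\Pr[U_n\ge(c+s)\sqrt n]\le e^{-s^2/(2M^2)}$.
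\end{proof}

\section*{Appendix B. Cases Outside the Original Proof}

This appendix supports Remarks~\ref{rem:compare} and~\ref{rem:ties}. The proofs of Theorems~\ref{thm:ua} and~\ref{thm:me} do not use it.

\subsection*{B.1. Two Counterexamples}

In both examples $\theta=1/4$, $\kappa=1$ and $y\equiv1$, so all Bayes risks are zero. We let $m\to\infty$ with the other parameters fixed, so that the draws behave as independent examples from $P$.

\begin{example}[The range of the loss cannot be ignored]\label{ex:range}
Let $K=2$, so that the two strategies coincide. Take integers $r\ge2000$ and $k\ge1$, and put $n=(r+1)k$, $B=2n$, $\HH_i=\mathbb R$ and $\Lambda_i=\Lambda=5r/2$. Let $\Phi_1=-1$ with probability $p=1/(20r)$ and $\Phi_1=1/r$ otherwise. Let $\Phi_2\equiv1/(4\Lambda)$.

The score of $a_2$ is always $3/4$. Its unique minimizer has $h=-g=1/4$, so it always rejects and has risk $1/4$. The model $(5r/2,r/2)\in\F_1$ has loss $r+1$ when $\Phi_1=-1$, and loss $0$ otherwise. Hence $R_{ap}\le1/10$, and $\Delta\ge1/2$ with probability tending to one.

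If exactly $k$ of the $n$ draws have $\Phi_1=-1$, then $\Ph_n\Phi_1=0$. In that case $V_{1,1}\ge1$ and $a_2$ is selected. So the excess risk is at least $R_{ap}+0.15$ with limiting probability at least
\[
\binom nk p^k(1-p)^{rk}\ge\big(rp(1-rp)\big)^k=(19/400)^k>2e^{-4k}.
\]
Take $\delta=e^{-4k}$. For large $k$ the original identification condition holds, and the printed $\dfail$ is at most $16e^{-n/288}\le\delta$. As $k\to\infty$, the argument of $\mathcal O(\cdot)$ in~\eqref{eq:orig} tends to a limit of at most $\sqrt{2/(r+1)}$. Since $r$ is arbitrary, \eqref{eq:orig} fails for every constant depending only on $\theta$.

For median elimination, a constant depending on $\kappa\Lambda$ does not help either. Fix $r$ and $k$, use $K-1$ copies of $a_2$, and let $K\to\infty$ through powers of two with $B=nK\log_2K$. The event above and the printed $\dfail$ are unchanged, while $\bar n\to\infty$.
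\end{example}

\begin{example}[Ties under uniform allocation]\label{ex:ties}
Let $\HH_i=\mathbb R^2$, $\Lambda_i=4$ and $B=nK$. Let $\Phi_1,\dots,\Phi_{K-1}$ be independent, each equal to $e_2$ with probability $p$ and to $e_1$ otherwise. Let $\Phi_K=0$. The model $w=(\frac52,\frac52)$, $w'=(\frac12,\frac12)$ has zero loss on each of the first $K-1$ features. So these features are tied, $R_{ap}=0$, and the smallest positive gap is $1$.

Take $K-1=\lceil n(1-p)^{-n}\rceil$. With limiting probability at least $1-e^{-n}$, some feature shows only $e_1$. The algorithm may return that feature with the minimizer $(\frac52e_1,\frac12e_1)$, which rejects $e_2$ and has risk $p/4$. Yet for fixed $\delta$ and small fixed $p$, both the claimed bound and $\dfail$ tend to zero as $n\to\infty$. This holds with or without the correction for $M$.
\end{example}

\subsection*{B.2. Median Elimination with Ties}

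Replace~\eqref{eq:gap} by $v_1=\min_iv_i$. Let $G=\{i:v_i=v_1\}$ and $\Delta=\min_{i\notin G}(v_i-v_1)$.

\begin{proposition}[Median elimination with ties]\label{prop:ties}
Suppose that $m=\Omega(B/T)$. Then Theorem~\ref{thm:me} holds with $\dfail=6\,q(N_1)$ and with $\varepsilon$ multiplied by a constant, where any feature in $G$ counts as a right selection.
\end{proposition}

\begin{proof}
\emph{Selection.}
Put $q=q(N_1)$, $\eta=(\Delta-c/\sqrt{N_1})/2$ and $\tau=v_1+\eta$. Say that $i$ \emph{errs} in episode $t$ if $i\in G$ and $V_{t,i}>\tau$, or if $i\notin G$ and $V_{t,i}\le\tau$. Given $D$, this has probability at most $e^{-2N_t\eta^2/M^2}\le q^t$. For $i\in G$, apply Hoeffding's lemma and Markov's inequality to the sample mean of $\ell_{f_i^\circ}$. For $i\notin G$, an error forces $\sup_{f\in\F_i}(\Ph-\Ph_{N_t})\ell_f\ge\Delta-\eta\ge\eta+c/\sqrt{N_t}$. Then use A.3 with $f^\circ=0$, whose constant loss reduces the range $2M$ to $M$.

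Suppose that $i_s\notin G$ and that $1$ never errs. When $a_1$ is dropped, all survivors score at most $\tau$. Let $t$ be the last episode in which all survivors do so. A survivor of episode $t$ outside $G$ errs in that episode. A survivor in $G$ is dropped in a later episode, in which some survivor scores above $\tau$, so it errs then. Thus $k_t$ features err in episodes $j\ge t$. Counting as in~\eqref{eq:count},
\[
\Pr[i_s\notin G\mid D]\le\sum_{j\ge1}q^j+\sum_{t=1}^T\frac K{k_t}\sum_{j\ge t}q^j\le\sum_{j\ge1}2^{j+1}q^j .
\]
This is at most $6q$ if $q\le1/6$, and otherwise the bound $6q$ is trivial.

\emph{Risk.}
If $i_s=i\in G$, then $\Ph\ell_{f^*}\ge v_1=\Ph\ell_{f_i^\circ}$ and $\Ph_{N_T}(\ell_{\fh}-\ell_{f_i^\circ})\le0$. Hence
\[
R_i(\fh)-R_1^*-R_{ap}\le\sup_{f\in\F_i}(P-\Ph)(\ell_f-\ell_{f^*})+\sup_{f\in\F_i}(\Ph-\Ph_{N_T})(\ell_f-\ell_{f_i^\circ}).
\]
Because $i$ is random, we split each sample into blocks. For the second supremum, condition on $D$ and let block $t$ hold the draws of episode $t$. For the first, condition on the drawn indices. Let block $t\le T$ hold the training examples first drawn in episode $t$, and let block $T+1$ hold those never drawn. In both cases block $t$ is an i.i.d.\ sample, independent of the set of features still active after episode $t-1$.

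Put $r=T+1-t$. That set contains $i_s$ and has between $2^{r-1}$ and $2^r$ elements. So the block has size $b_r\le2^{1-r}B/T$ for $r\ge1$, and $b_0\le m$. Apply Lemma~\ref{lem:key} to each nonempty block and each feature in that set, with failure probability $\delta4^{-r-1}$. The total failure probability is at most $2\sum_{r\ge0}2^r\delta4^{-r-1}=\delta$.

Outside these failures, each block contributes at most $\gamma\sqrt{2(r+1)b_r}$ to its unnormalized supremum, where $\gamma=c+M\sqrt{2\log(2/\delta)}$. The series $\sum_r\sqrt{(r+1)2^{-r}}$ converges and $N_T\ge B/(4T)$. So the two suprema sum to
\[
\mathcal O\bigg(\gamma\,\frac{\sqrt m+\sqrt{B/T}}{m}+\gamma\,\frac{\sqrt{B/T}}{N_T}\bigg)
=\mathcal O\Big(\varepsilon\big(\lfloor B/(2T)\rfloor\big)\Big).\qedhere
\]
\end{proof}

\end{document}
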